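# On Approximating the Weighted Diameter Within a Factor of Exactly Two

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Hybrid model, a $(2+\varepsilon)$-approximation of the weighted diameter takes polylogarithmically many rounds, while a $(2-\varepsilon)$-approximation requires $\tilde\Omega(n^{1/3})$ rounds. Censor-Hillel, Leitersdorf and Polosukhin [SPAA'21] asked what happens at the factor $2$ itself. We show that it behaves like neither side. Our results are for randomized algorithms on undirected $n$-node graphs with polynomially bounded positive integer weights.

- A $2$-approximation requires $2^{\Omega(\sqrt{\log n})}$ rounds, both in the Hybrid model and in the Broadcast Congested Clique.
- In both models, a $T$-round $2$-approximation on graphs with $\tilde O(nT^8)$ nodes yields an $\tilde O(T^9)$-round algorithm for the *exact* distance between two nodes of an $n$-node graph.
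- A $2$-approximation can be computed in $\tilde O(n^{1/5})$ rounds of the Hybrid model, improving on $\tilde O(n^{1/3})$. More generally, any $\tilde O(n^\sigma)$-round exact single-source shortest paths algorithm, for a constant $0<\sigma\le 1$, gives a $2$-approximation in $\tilde O(n^{\sigma/(1+2\sigma)})$ rounds.

## 1 Introduction

The eccentricity of any node is at least half of the diameter. Hence one exact single-source shortest paths (SSSP) computation gives a $2$-approximation of the diameter, and one approximate computation gives a $(2+\varepsilon)$-approximation. Sequentially, the difference hardly matters. In distributed models, the known approximate SSSP algorithms are far faster than the exact ones, so it is natural to ask whether the last $\varepsilon$ has a real cost.

The question is particularly sharp in the Hybrid model [AHKSS20], which combines unlimited communication along the edges of the graph with a few short messages per round between arbitrary nodes. There, a $(2-\varepsilon)$-approximation of the weighted diameter requires $\tilde\Omega(n^{1/3})$ rounds [KS20], and exact SSSP gives a $2$-approximation in $\tilde O(n^{1/3})$ rounds [CLP21a]. Censor-Hillel, Leitersdorf and Polosukhin [CLP21b] obtained a $(2+\varepsilon)$-approximation in $o(n^{1/3})$ rounds and asked for the complexity of the factor $2$. The cost of $2+\varepsilon$ has since dropped to $\tilde O(1/\varepsilon^2)$ rounds [Sch23, CHLS24].

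We show that the factor $2$ is separated from both of its neighbors. Our main result is an unconditional lower bound. It also holds in the Broadcast Congested Clique (BCC), where $2+\varepsilon$ likewise takes polylogarithmically many rounds [BKKL17].

**Theorem 1.1 (Lower Bound for 2-Approximate Diameter).** *In the Hybrid model and in the BCC model, every algorithm that computes a $2$-approximation of the weighted diameter with probability at least $2/3$ requires $2^{\Omega(\sqrt{\log n})}$ rounds on graphs with at most $n$ nodes and polynomially bounded weights.*

### 1.1 Our Contributions

#### 1.1.1 Lower Bounds

Theorem 1.1 has two parts. The first is a reduction from an exact problem.

**Theorem 1.2 (Exact Distance from 2-Approximate Diameter).** *Consider the Hybrid model or the BCC model, and let $1\le T\le n$. There is a value $N=\tilde O(nT^8)$ for which the following holds. Suppose that a $2$-approximation of the diameter can be computed in $T$ rounds, with probability at least $2/3$, on graphs with at most $N$ nodes and weights $O(NnW)$. Then the exact $s$-$t$ distance in $n$-node graphs with weights at most $W=\mathrm{poly}(n)$ can be computed in $\tilde O(T^9)$ rounds, w.h.p.*

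The reduction does not turn a difference of $1$ into a gap of $2$. Instead, from a graph $H$ and a threshold $\rho$ we build a network whose diameter is at most $r$ if $d_H(s,t)\le\rho$. If $d_H(s,t)>\rho$, then deleting certain edges would push the diameter above $2r$. We never delete them, but a communication lower bound shows that a fast algorithm cannot tell whether we did. To be safe it must report a value above $r$, and this reveals that $d_H(s,t)>\rho$.

The second part is a lower bound for the exact problem that is large enough to survive the reduction.

**Theorem 1.3 (Lower Bound for Exact Distance).** *In the Hybrid model and in the BCC model, computing the exact $s$-$t$ distance with probability at least $2/3$ requires $2^{\Omega(\sqrt{\log n})}$ rounds on $n$-node graphs with polynomially bounded weights.*

To prove it, we build graphs that store a string so that reading a random entry takes many rounds, even after preprocessing. We then store the *address* of an entry in other graphs of the same kind, which doubles the delay. After $k$ doublings, the delay is about $2^k$ and the size is $2^{O(k^2)}$.

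#### 1.1.2 A Faster Algorithm

Although exact distances cannot be avoided, they are needed only inside small subgraphs.

**Theorem 1.4 (2-Approximate Diameter in Hybrid).** *Suppose that exact SSSP can be solved in $\tilde O(n^\sigma)$ rounds of the Hybrid model, w.h.p., for a constant $0<\sigma\le1$. Then a $2$-approximation of the weighted diameter can be computed in $\tilde O(n^{\sigma/(1+2\sigma)})$ rounds, w.h.p. Since [CLP21a] gives $\sigma=1/3$, a $2$-approximation takes $\tilde O(n^{1/5})$ rounds.*

Our bounds do not match. In particular, we do not prove a polynomial lower bound.

**Roadmap.** Section 2 gives definitions. Section 3 introduces an auxiliary model for lower bounds. Section 4 proves Theorem 1.3, Section 5 proves Theorems 1.2 and 1.1, and Section 6 proves Theorem 1.4. Section 7 lists open questions.

### 1.2 Additional Related Work

**Hybrid and BCC.** Kuhn and Schneider [KS20] brought set disjointness to the Hybrid model by separating the players with long paths, and we use the same device. Anagnostides and Gouleakis [AG21] give a $3/2$-approximation of the diameter in $\tilde O(n^{1/3})$ rounds for graphs of polylogarithmic degree. In BCC, a $(2-\varepsilon)$-approximation of the weighted diameter requires $\tilde\Omega(n)$ rounds [HP15].

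**Communication and streaming.** The lower bounds closest to Theorem 1.3 concern reachability and exact distances in streams with sublogarithmically many passes [GO13, AR20, CKP+21]. The idea of hiding the relevant part of a dense graph behind recursively hidden selectors comes from the permutation-hiding graphs of Chen et al. [CKP+21]. There, each level of the recursion adds one pass. Here it doubles the number of rounds, at the price of using many small players. Pointer chasing with expensive pointers appears in [ACK19], and obtaining unique paths from convexity follows Hesse [Hes03]. We use the two-party gadget of Göös and Pitassi [GP14] and the tools of [BJKS04]. The reduction in Theorem 1.2 is in the spirit of elimination problems [ABG+01].

**Sequential algorithms.** Searching from a random sample, and then from a node far from the sample, goes back to [ACIM99, RV13]. There it improves the approximation factor. We use it to shrink the subgraphs on which exact distances are computed.

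## 2 Preliminaries

**Definition 1 (Hybrid and BCC Models).** The input is a connected undirected graph whose $n$ nodes have identifiers in $[n]$. Weights are positive integers bounded by a polynomial in $n$. Each node knows its incident edges, and local computation is free.

- In a *Hybrid* round, neighbors exchange *local* messages of any length. In addition, each node sends and receives up to $\gamma=\Theta(\log n)$ *global* messages of $O(\log n)$ bits. If more are addressed to a node, an adversary chooses which $\gamma$ arrive.
- In a *BCC* round, each node broadcasts one $O(\log n)$-bit message to all nodes.

For lower bounds, we fix the adversary that delivers the lexicographically first $\gamma$ messages.

We write $d(u,v)$ for distances and $D$ for the diameter. In an *$\alpha$-approximation*, all nodes learn a value $\tilde D$ with $D/\alpha\le\tilde D\le D$. In the *$s$-$t$ distance* problem, all nodes know $s$ and $t$ and must learn $d(s,t)$. The term w.h.p. means with probability $1-n^{-c}$ for any desired constant $c$. We assume throughout that $n$ is sufficiently large.

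Our constructions use zero weights, which we remove by *scaling*. In a graph with $N$ nodes, scaling by an integer $\lambda\ge N$ replaces every weight $w$ with $\lambda w+1$. A distance $d$ then becomes a value in $[\lambda d,\lambda d+N)$.

**Lemma 2.1 (Hosting).** *Let $H$ be an $n$-node network, and let every node of a graph $G$ have a globally known host in $H$. Suppose that each host has at most $Q=\mathrm{poly}(n)$ nodes and knows their incident edges, and that adjacent nodes have equal or adjacent hosts. Then, in either model, $H$ can simulate a round of $G$ in $\tilde O(Q)$ rounds.*

*Proof of Lemma 2.1.* In BCC, a host broadcasts for its nodes in turn. In Hybrid, local messages use the edges of $H$.

For global messages, each host pads its list to $Q'=Q\gamma$ items, where $\gamma$ is the capacity in $G$. We sort all items by the host of the receiver, then by the receiver, and then lexicographically. Batcher's sorting network, with each comparator merging and splitting two lists, does this in $\tilde O(Q)$ rounds. An item is discarded if the item $\gamma$ places earlier has the same receiver. We then sort again, placing discarded and padding items last.

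The items for each host now occupy at most $Q'$ consecutive places. Sending the item in place $i$ in round $i \bmod Q'$ delivers all of them without collisions. ∎

## 3 The Observer Model

Both parts of the lower bound use an auxiliary model, in which an all-powerful party has narrow access to the input.

**Definition 2 (Observer).** The input is divided among *cells*. A *$(T,\beta)$-observer* runs for $T$ rounds. In each round it sends every cell a query, which is an arbitrary function from the content of that cell to $\{0,1\}^\beta$, and receives all the answers. Queries may depend on a random string and on the answers from earlier rounds. The *view after round $t$* consists of the random string and the answers of the first $\min\{t,T\}$ rounds.

### 3.1 Simulating Hybrid and BCC

A *split graph* has a fixed vertex set, fixed *public* edges, and cells. Each cell $c$ has a fixed set of at most $\nu$ vertices, called its *ports*. The content of $c$ determines a set of weighted edges between its ports.

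The *$T$-expansion* of a split graph is built as follows. For each cell $c$ and port $u$, attach to $u$ a new path of $T+1$ zero-weight edges, ending in a node $u^c$. Then move each edge $\{u,v\}$ of $c$ to $\{u^c,v^c\}$. This preserves the diameter and the distances between original vertices.

**Lemma 3.1 (Observer Simulation).** *Consider a $T$-round Hybrid or BCC algorithm on a scaled $T$-expansion with $N$ nodes. There is a $(T,O(\nu T\log^2N))$-observer that computes the outputs of the original vertices.*

*Proof of Lemma 3.1.* The observer draws the random strings of all nodes and maintains the list of all global messages sent so far. The state of a node is determined by the random strings, this list, and the inputs of the nodes within $T$ hops of it. Only the nodes $u^c$ have inputs that depend on a cell.

Hence the observer can compute the states and messages of the original vertices by itself. The next global messages of the at most $\nu(T+1)$ nodes added for a cell $c$ depend on the content of no other cell. They are described by $O(\nu T\log^2N)$ bits, and the observer asks $c$ for them. The same argument applies to BCC, with broadcasts in place of global messages. ∎

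### 3.2 Stores with Delay

Fix $T$, $\beta$, and an index set $\Theta$ of size $K$. All observers below are $(T,\beta)$-observers. For $F\in\{0,1\}^\Theta$, let $F^\theta$ denote $F$ with entry $\theta$ flipped. An observer is *told $\theta$ after round $t$* if only its queries from round $t+1$ onward may depend on $\theta$.

**Definition 3 (Store).** A *store* is a set of cells with a randomized encoding of each $F\in\{0,1\}^\Theta$ into their contents. It has *delay $\tau$ and error $\varepsilon$* if the following holds for every $F$, every $t\ge0$, and every observer that is told $\theta$ after round $t$. On average over a uniform $\theta\in\Theta$, the views after round $t+\tau-1$ on $F$ and on $F^\theta$ are at total variation distance at most $\varepsilon$.

The basic store is a *table*. It has two cells, holding $x,y\in\mathbb Z_4^\Theta$. The pairs $(x_\theta,y_\theta)$ are independent, and each is uniform subject to
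$$x_\theta+y_\theta\in\{2F(\theta),\,2F(\theta)+1\}\pmod 4 .$$

**Lemma 3.2 (Tables).** *A table has delay $1$ and error $\varepsilon_0=O(\sqrt{T\beta/K})$.*

*Proof of Lemma 3.2.* The Hellinger distance $h$ is a metric, and total variation distance is at most $\sqrt2\,h$. We use two facts from [BJKS04].

1. If $b$ is a uniform bit and $\Pi$ has distribution $\Pi_b$, then $h^2(\Pi_0,\Pi_1)\le I(b;\Pi)$.
2. The transcript distributions of a private-coin two-party protocol satisfy $h^2(\Pi_{xy},\Pi_{x'y})+h^2(\Pi_{xy'},\Pi_{x'y'})\le2h^2(\Pi_{xy},\Pi_{x'y'})$.

Fix the random string of the observer. Its view after round $t$ does not depend on the index it is told. It is the transcript $\Pi$ of a two-party protocol with at most $2T\beta$ bits.

For each $\theta$, let $C_\theta$ name one of $x_\theta,y_\theta$ at random and reveal its value. Let $b_\theta=x_\theta+y_\theta-2F(\theta)$. Given $C=(C_\theta)_\theta$, the $b_\theta$ are independent uniform bits. Therefore $\sum_\theta I(b_\theta;\Pi\mid C)\le2T\beta$.

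Now fix $\theta$ and all $C_{\theta'}$ for $\theta'\ne\theta$, and let $\iota$ be the resulting value of $I(b_\theta;\Pi\mid C_\theta)$. The two cells can sample the other coordinates privately, so we obtain a private-coin protocol on $\mathbb Z_4\times\mathbb Z_4$.

The eight pairs that encode $F(\theta)$ form a cycle, in which pairs that share a coordinate are adjacent. The edges of this cycle are the eight equally likely values of $C_\theta$. By Fact 1, the transcripts on these pairs are within Hellinger distance $O(\sqrt\iota)$ of one another. Every other pair has the form $(x',y)$ for some $(x,y)$ and $(x',y')$ on the cycle. By Fact 2, the same bound then holds for all sixteen pairs.

So flipping $F(\theta)$ changes the transcript by $O(\sqrt\iota)$ in total variation distance. The average of $\iota$ is at most $2T\beta/K$, and the lemma follows by concavity. ∎

We next consider several stores together. An *instance* $\mu$ specifies the string held by each store, and the stores are encoded independently. For a fixed observer, we use the following notation.

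- $\Delta_t(\mu,\mu')$ is the total variation distance between the views after round $t$ on $\mu$ and on $\mu'$.
- $\mathrm{Inf}_t(\mu;S,\kappa)$ is $\Delta_t(\mu,\mu')$, where $\mu'$ is $\mu$ with entry $\kappa$ of store $S$ flipped.

**Lemma 3.3 (Subadditivity).** *If $\mu'$ is obtained from $\mu$ by flipping entries $\kappa_1,\dots,\kappa_m$ of distinct stores $S_1,\dots,S_m$, then $\Delta_t(\mu,\mu')\le\sum_i\mathrm{Inf}_t(\mu;S_i,\kappa_i)$.*

*Proof of Lemma 3.3.* A view $V$ determines the queries that led to it. Let $L_S(V;F)$ be the probability that store $S$, when holding $F$, answers these queries as in $V$. Given the random string, the probability of $V$ is the product of these quantities over all stores. Hence, if $S$ holds $F$ in $\mu$, then
$$\mathrm{Inf}_t(\mu;S,\kappa)=\mathbb E_{V\sim\mu}\big[(1-r(V))_+\big],\qquad\text{where } r(V)=\frac{L_S(V;F^\kappa)}{L_S(V;F)}.\tag{1}$$
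In the same way, $\Delta_t(\mu,\mu')=\mathbb E_{V\sim\mu}[(1-\prod_ir_i(V))_+]$, where $r_i$ is the ratio for the $i$-th flip. Finally, $(1-\prod_ir_i)_+\le\sum_i(1-r_i)_+$ for nonnegative $r_i$. ∎

The next lemma lets delays add up: the delay of a store only starts to run once the observer has learned which entry matters.

**Lemma 3.4 (Pointers).** *Fix an observer, a round $t\ge1$, and an instance $\mu'$. Let $S$ be a store with delay $\tau$ and error $\varepsilon$. Let $\kappa$ be uniform in a set $U\subseteq\Theta$ of size at least $K/4$, and let each $\mu_\kappa$ be an instance that agrees with $\mu'$ on $S$. Then*
$$\mathbb E_\kappa\,\mathrm{Inf}_{t+\tau-1}(\mu_\kappa;S,\kappa)\le\mathbb E_\kappa\,\Delta_{t-1}(\mu_\kappa,\mu')+4\varepsilon .$$

*Proof of Lemma 3.4.* We build an observer $O'$ of $S$ alone. It samples the other stores according to $\mu'$, runs the given observer for $t-1$ rounds, and sends the queries of round $t$ to $S$. It is then told $\kappa$. It resamples the other stores according to $\mu_\kappa$, conditioned on their answers in the first $t-1$ rounds, and uses the new samples from round $t$ onward. If this is impossible, or if $\kappa\notin U$, it acts arbitrarily.

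Let $S$ hold its string from $\mu'$. The simulated view after round $t-1$ is distributed as on $\mu'$. Given a view, the stores are independent, by the product formula above. So from any view that is possible on $\mu_\kappa$, the simulation continues exactly as a real execution on $\mu_\kappa$ does. Therefore, after round $t+\tau-1$, the simulated view is within $\Delta_{t-1}(\mu_\kappa,\mu')$ of the real view on $\mu_\kappa$.

The function $(1-r)_+$ in (1) takes values in $[0,1]$ and depends only on the interaction with $S$. Its expectation in the real execution is $\mathrm{Inf}_{t+\tau-1}(\mu_\kappa;S,\kappa)$. By (1) applied to $O'$, its expectation in the simulation is the distance between the views of $O'$ with and without the flip. The latter averages to at most $\varepsilon$ over $\Theta$, and hence to at most $4\varepsilon$ over $U$. ∎

## 4 A Lower Bound for Exact Distances

### 4.1 Boxes

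Fix an integer $q\ge2$, and let $P=[16q]\times[16q^2]$ be a set of *positions*. A *line* is a pair $\theta=(o,j)$ with origin $o\in[8q]\times[8q^2]$ and direction $j\in[q]$. Its position at time $i\in\{0,\dots,8\}$ is
$$\theta[i]=o+i\cdot(j,j^2)\in P.$$
From now on $\Theta$ is the set of lines, so $K=q|P|/4$. We use two properties.

- **(L1)** A line is determined by its direction and its position at any given time. In particular, at most $q$ lines are at a given position at a given time.
- **(L2)** If the average of vectors $(j_1,j_1^2),\dots,(j_m,j_m^2)$ is $(j,j^2)$, then all $j_i$ equal $j$, by strict convexity.

**Definition 4 (Box).** A *box* is a store whose cells determine the arcs of a layered directed graph. Every arc goes from one layer to the next. The first layer consists of *inputs* and the last of *outputs*, both indexed by $P$. Whenever the store holds $F$, input $\theta[0]$ reaches output $\theta[8]$ if and only if $F(\theta)=1$, for every line $\theta$.

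**Gates.** Let $(a_p)_{p\in P}$ and $(b_p)_{p\in P}$ be two families of vertices. A *gate* from $a$ to $b$ at times $(i,i',i'')$ consists of a table and new vertices $(m,p)\in\mathbb Z_4\times P$. For each line $\theta$, the cells of the table hold the following *arcs of $\theta$*.

- The $x$-cell holds $a_{\theta[i]}\to(x_\theta,\theta[i'])$.
- The $y$-cell holds $(m,\theta[i'])\to b_{\theta[i'']}$ for the two values $m$ with $m+y_\theta\in\{2,3\}$.

Each cell has $5|P|$ ports. The gate can be crossed on two arcs of $\theta$ exactly when entry $\theta$ of its table is $1$.

**The graphs.** The box $\mathcal B_0$ is one gate from the inputs to the outputs, at times $(0,4,8)$, whose table holds $F$.

The box $\mathcal B_{k+1}$ contains copies of $\mathcal B_k$, called *sub-boxes*: an *inner box* $I_p$ for each $p\in P$, and *switches* $S_{p,u}$ and $S'_{p,u}$ for all $p,u\in P$. For each $(u,v)\in P^2$ it also has four gates, between the following families indexed by $p$.

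| Gate | Times | From | To |
|---|---|---|---|
| 1 | $(0,1,2)$ | input $p$ of $\mathcal B_{k+1}$ | input $v$ of $S_{p,u}$ |
| 2 | $(2,3,4)$ | output $v$ of $S_{p,u}$ | input $u$ of $I_p$ |
| 3 | $(4,5,6)$ | output $u$ of $I_p$ | input $v$ of $S'_{p,u}$ |
| 4 | $(6,7,8)$ | output $v$ of $S'_{p,u}$ | output $p$ of $\mathcal B_{k+1}$ |

A line $\theta$ *visits* $I_{\theta[4]}$, and it visits $S_{\theta[2],u}$ and $S'_{\theta[6],u}$ for all $u$. By (L1), each sub-box is visited by at most $q$ lines.

**The encoding.** Each sub-box independently receives a uniformly random *layout*. A layout assigns distinct entries of the sub-box, called *pointers*, to the lines that visit it. It fills the remaining entries with dummy bits, half of which (rounded down) are ones.

Denote the pointers of $\theta$ in $I_{\theta[4]}$, $S_{\theta[2],u}$ and $S'_{\theta[6],u}$ by $\pi$, $\kappa_u$ and $\kappa'_u$, respectively. To store $F$, we set the following entries for each $\theta$.

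- Entry $\pi$ of $I_{\theta[4]}$ is $F(\theta)$.
- Entry $\kappa_u$ of $S_{\theta[2],u}$ is $1$ exactly when $u=\pi[0]$.
- Entry $\kappa'_u$ of $S'_{\theta[6],u}$ is $1$ exactly when $u=\pi[8]$.
- Entry $\theta$ of gates 1, 2, 3, 4 of $(u,v)$ is $1$ exactly when $v$ equals $\kappa_u[0]$, $\kappa_u[8]$, $\kappa'_u[0]$, $\kappa'_u[8]$, respectively.

The tables and sub-boxes then encode their strings independently.

**Lemma 4.1 (Correctness of Boxes).** *Each $\mathcal B_k$ is a box, and it has $|P|^{O(k+1)}$ vertices and cells.*

*Proof of Lemma 4.1.* The size bound holds because $\mathcal B_{k+1}$ consists of $O(|P|^2)$ gates and copies of $\mathcal B_k$.

Consider a path from input $\theta[0]$ to output $\theta[8]$. Its position $p$ changes only on the arcs of the top-level gates. By (L2), all of these arcs have the direction of $\theta$, and by (L1) they are arcs of $\theta$. So the path crosses only gates whose entry $\theta$ is $1$. This settles $\mathcal B_0$.

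In $\mathcal B_{k+1}$, the path must cross some $S_{\theta[2],u}$ from $\kappa_u[0]$ to $\kappa_u[8]$. By induction, this is possible exactly when $u=\pi[0]$. Similarly, it can cross $S'_{\theta[6],u'}$ exactly when $u'=\pi[8]$. In between, it must cross $I_{\theta[4]}$ from $\pi[0]$ to $\pi[8]$, which is possible exactly when $F(\theta)=1$. ∎

### 4.2 Doubling the Delay

**Lemma 4.2 (Delay of Boxes).** *The box $\mathcal B_k$ has delay $2^{k+1}-1$ and error $2^{15k}\varepsilon_0$.*

*Proof of Lemma 4.2.* The case $k=0$ is Lemma 3.2. Assume that $\mathcal B_k$ has delay $\tau$ and error $\varepsilon$. It suffices to show that $\mathcal B_{k+1}$ has delay $2\tau+1$ and error $20\varepsilon+2^{14}\varepsilon_0$.

Fix $F$ and an observer that is told a uniform line $\theta$ after round $t$. We regard $\mathcal B_{k+1}$ as a collection of stores, namely its sub-boxes and its $4|P|^2$ top-level tables. Let $\mu$ denote the random layouts, and also the instance they define for $F$. Note that $\mu$ is independent of $\theta$.

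Write $I=I_{\theta[4]}$, and let $\pi$ be the pointer of $\theta$ in $I$. For fixed layouts, replacing $F$ with $F^\theta$ only flips entry $\pi$ of $I$. By convexity, it suffices to bound $\mathbb E\,\mathrm{Inf}_{t+2\tau}(\mu;I,\pi)$.

**Step: Resampling a pointer.** Consider a sub-box visited by $\theta$. Condition on its string, on the pointers of the other lines in it, and on all other layouts. The pointer of $\theta$ is then uniform among the entries that hold the required bit and are not pointers of other lines. There are at least $(K-q)/2\ge K/4$ such entries.

To *resample* the pointer, we draw it again from this set and update the other stores according to the encoding. The string of the sub-box itself does not change. The old and new instances are exchangeable, and given the new layouts, the old pointer is uniform in the same set.

We write $\mu\vee\mu'$ for the entrywise OR of two instances. If they are exchangeable, the triangle inequality gives, for every round $t'$,
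$$\mathbb E\,\Delta_{t'}(\mu,\mu')\le2\,\mathbb E\,\Delta_{t'}(\mu,\mu\vee\mu').\tag{2}$$

**Step: The inner box.** Resample $\pi$, obtaining a pointer $\pi'$ and an instance $\mu'$. Condition on $\theta$ and $\mu'$, and apply Lemma 3.4 at round $t+\tau+1$. This gives
$$\mathbb E\,\mathrm{Inf}_{t+2\tau}(\mu;I,\pi)\le\mathbb E\,\Delta_{t+\tau}(\mu,\mu')+4\varepsilon .$$
The instance $\mu\vee\mu'$ differs from $\mu$ in at most two entries. These are the pointers of $\theta$ in the switches $S_{\theta[2],\pi'[0]}$ and $S'_{\theta[6],\pi'[8]}$. By (2) and Lemma 3.3,
$$\mathbb E\,\mathrm{Inf}_{t+2\tau}(\mu;I,\pi)\le2\sum_{S}\mathbb E\,\mathrm{Inf}_{t+\tau}(\mu;S,\kappa)+4\varepsilon,\tag{3}$$
where $S$ ranges over these two random switches and $\kappa$ is the pointer of $\theta$ in $S$.

**Step: The switches.** Consider one of the two terms. The switch $S$ is determined by $\theta$ and $\pi'$, and the layouts of the switches are independent of these. Starting from $\mu$, resample $\kappa$, obtaining $\hat\kappa$ and an instance $\hat\mu$. Condition on $\theta$, $\pi'$ and $\hat\mu$, and apply Lemma 3.4 at round $t+1$. This gives
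$$\mathbb E\,\mathrm{Inf}_{t+\tau}(\mu;S,\kappa)\le\mathbb E\,\Delta_t(\mu,\hat\mu)+4\varepsilon .$$
The instance $\mu\vee\hat\mu$ differs from $\mu$ only in entry $\theta$ of at most two tables. These belong to the gate that enters $S$ at $\hat\kappa[0]$ and the gate that leaves $S$ at $\hat\kappa[8]$. By (2) and Lemma 3.3,
$$\mathbb E\,\mathrm{Inf}_{t+\tau}(\mu;S,\kappa)\le2\sum_{Y}\mathbb E\,\mathrm{Inf}_t(\mu;Y,\theta)+4\varepsilon,\tag{4}$$
where $Y$ ranges over these two random tables.

**Step: The tables.** The table $Y$ is specified by one endpoint of $\pi'$ and one endpoint of $\hat\kappa$. Each of these pointers is drawn uniformly from at least $K/4$ lines. By (L1), given $\mu$ and $\theta$, the probability that $Y$ is any particular table is at most $(4q/K)^2=256/|P|^2$.

For a fixed $\mu$ and a fixed table $Y_0$, the observer can simulate all other stores by itself. So Lemma 3.2 gives $\mathbb E_\theta\,\mathrm{Inf}_t(\mu;Y_0,\theta)\le\varepsilon_0$. Summing over the $4|P|^2$ tables, we get $\mathbb E\,\mathrm{Inf}_t(\mu;Y,\theta)\le2^{10}\varepsilon_0$.

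Substituting into (4) and then into (3) gives the bound $4(2^{12}\varepsilon_0+4\varepsilon)+4\varepsilon=20\varepsilon+2^{14}\varepsilon_0$. ∎

*Proof of Theorem 1.3.* Let $T=2^k$ and $q=2^{40k}$, and suppose that $\mathcal B_k$ has $\ell+1$ layers. View $\mathcal B_k$ as a split graph with undirected edges of weight $1$. To make it connected, add a public path through all vertices, with edges of weight $\ell+1$. Let $s$ be input $\theta[0]$ and let $t$ be output $\theta[8]$. A path of length $\ell$ between them must advance one layer on every edge. Hence $d(s,t)=\ell$ if $F(\theta)=1$, and $d(s,t)>\ell$ otherwise.

The $T$-expansion has at most $2^{ck^2}$ nodes, for a constant $c$. Take the largest $k$ with $2^{ck^2}\le n$, extend the public path so that there are exactly $n$ nodes, and scale by $n$.

Suppose that an algorithm computes $d(s,t)$ in $T$ rounds with probability at least $2/3$. By Lemma 3.1, an observer that is told $\theta$ after round $0$ determines $F(\theta)$ with the same probability, using $\beta=O(|P|T\log^2n)$. Its final views on $F$ and on $F^\theta$ are then at distance at least $1/3$, for every $\theta$.

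However, $\varepsilon_0=O(T\log n/\sqrt q)=O(k^22^{-19k})$. By Lemma 4.2, the box has delay greater than $T$ and error $O(k^22^{-4k})<1/3$. This is a contradiction, so more than $T=2^{\Omega(\sqrt{\log n})}$ rounds are needed. ∎

## 5 From Exact Distances to the Factor Two

Let $H$ be an $n$-node graph with weights at most $W$ and terminals $s,t$. Given an integer $0\le\rho\le nW$, we wish to decide whether $d_H(s,t)\le\rho$. Set $M=4nW$, so that both the diameter of $H$ and $\rho+1$ are at most $M/2$.

### 5.1 The Construction

We build a split graph $\Gamma$ with three cells. Let $q\ge2$ be a new parameter, and let $\Omega=[q]\times[q]\times[q^2]$. Cell $j\in\{1,2,3\}$ holds a set $J_j\subseteq\Omega$.

**Vertices.** The graph has the following vertices.

- A vertex $a=a_{g,i}$ for each $g\in[q]$ and $i\in[q^2]$. Its *group* is $g(a)=g$.
- A vertex $b=b_{c,i}$ for each $c\in[q]$ and $i\in[q^2]$. Its *class* is $c(b)=c$.
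- A copy $X_{a,g}$ of $H$ for each $a$ and each $g\in\{0,\dots,q\}$.
- A copy $Z_{c,c'}$ of $H$ for each ordered pair of distinct classes.
- A *hub* $y_{g,g',c}$ for all $g,c\in[q]$ and $g'\in\{0,\dots,q\}$. Its *group tags* are $\{g,g'\}\setminus\{0\}$ and its *class tag* is $c$.
- A *hub* $z_{g,c,c'}$ for each $g\in[q]$ and each ordered pair of distinct classes. Its group tag is $g$ and its class tags are $c,c'$.

For a copy $Y$ of $H$, we denote its terminals by $s(Y)$ and $t(Y)$. Both $\langle a_{g,i},c\rangle$ and $\langle g,b_{c,i}\rangle$ denote the element $(g,c,i)\in\Omega$.

**Public edges.** The copies keep the edges of $H$. We add the following edges, for all values of the indices.

| | Endpoints | Weight |
|---|---|---|
| E1 | $a$ and $t(X_{a,g})$ | $4M$ if $g\ge1$, and $8M$ if $g=0$ |
| E2 | $s(X_{a,g(a')})$ and $v$, where $a'\ne a$ and $v$ is $a'$ or a vertex of some $X_{a',g}$ | $16M-\rho$ |
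| E3 | $s(X_{a,0})$ and $s(X_{a,g})$, for $g\ge1$ | $6M$ |
| E4 | any two of the vertices $s(X_{a,g})$ | $19M$ |
| E5 | $b$ and $s(Z_{c(b),c})$ | $10M-\rho$ |
| E6 | $b$ and $t(Z_{c,c(b)})$ | $10M$ |
| E7 | $b$ and any vertex of any $Z_{c,c'}$ | $20M$ |
| E8 | $y_{g(a),g,c}$ and any vertex of $X_{a,g}$ | $10M$ |
| E9 | $z_{g,c,c'}$ and any vertex of $Z_{c,c'}$ | $2M$ |
| E10 | any two among the hubs and the vertices $s(Z_{c,c'})$ | $19M$ |

**Conditional edges.** Each of the following edges *depends on* at most two elements of $\Omega$. Cell $j$ holds the edge if $J_j$ contains none of them.

| | Endpoints | Weight | Depends on |
|---|---|---|---|
| C1 | a hub $h$ and $s(X_{a,0})$ | $12M-\rho$, lowered to $10M-\rho$ if $h=z_{g(a),\cdot,\cdot}$ | $\langle a,c\rangle$ for each class tag $c$ of $h$ |
| C2 | a hub $h$ and $b$ | $20M$, lowered to $10M$ if $h=y_{\cdot,\cdot,c(b)}$ | $\langle g,b\rangle$ for each group tag $g$ of $h$ |
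| C3 | $a$ and $b$ | $20M$ | $\langle a,c(b)\rangle$ |

Each cell has only $O(q^3)$ ports, while $|\Omega|=q^4$.

**Lemma 5.1 (Small Diameter).** *If $d_H(s,t)\le\rho$ and $J_1,J_2,J_3$ are pairwise disjoint, then $\Gamma$ has diameter at most $20M$.*

*Proof of Lemma 5.1.* Two elements lie in at most two of the sets, so every conditional edge is present. We exhibit a path of length at most $20M$ for each type of pair.

- A vertex $a$ reaches every $a'\ne a$, and every vertex of $X_{a',\cdot}$, through E1, the copy $X_{a,g(a')}$, and E2. It reaches its own copies through E1.
- Two vertices of $X$-copies are connected through E4, or lie in the same copy.
- Every hub and every vertex of a $Z$-copy is within $12M-\rho$ of each $s(X_{a,0})$, through C1 or through E9 and a lowered C1 edge. From there, $a$ is within $\rho+8M$, and every vertex of $X_{a,\cdot}$ is within $6M+M/2$ by E3.
- Hubs and vertices of $Z$-copies are connected to one another through E10, or lie in the same copy.
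- A vertex $b$ is adjacent to every $a$, every hub, and every vertex of a $Z$-copy. It reaches the $X$-copies through a lowered C2 edge and E8. It reaches its own class through two lowered C2 edges, and any other class through E5, a $Z$-copy, and E6. ∎

**Lemma 5.2 (Large Diameter).** *If $d_H(s,t)>\rho$ and $J_1,J_2,J_3$ have a common element, then $\Gamma$ has diameter at least $40M+1$.*

*Proof of Lemma 5.2.* Let $(g^*,c^*,i)$ be a common element, and let $a^*=a_{g^*,i}$ and $b^*=b_{c^*,i}$. No edge that depends on this element is present. For $u\in V(H)$, let $\psi(u)=\min\{d_H(s,u),\rho+1\}$. Then $\psi(s)=0$ and $\psi(t)=\rho+1$.

Define a potential $f$ as follows, with $f=0$ on all vertices that are not listed.

| Vertex | Value of $f$ |
|---|---|
| $a^*$ | $-20M-1$ |
| $b^*$ | $20M$ |
| $b\ne b^*$ | $2\rho$ if $c(b)=c^*$, and $-1$ otherwise |
| $u$ in $X_{a^*,g}$, for $g\ge1$ | $-16M+\rho-\psi(u)$ |
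| $u$ in $X_{a^*,0}$ | $-12M+\rho-\psi(u)$ |
| $u$ in $X_{a,g^*}$, for $a\ne a^*$ | $-4M-\rho-1+\psi(u)$ |
| $u$ in $Z_{c^*,c}$ | $10M+\rho-\psi(u)$ |
| $u$ in $Z_{c,c^*}$ | $10M-\rho-1+\psi(u)$ |
| a $y$-hub with group tag $g^*$ | $-7M$ |
| any other $y$-hub with class tag $c^*$ | $10M$ |
| a $z$-hub with class tag $c^*$ | $9M$ |
| any other $z$-hub with group tag $g^*$ | $-2M$ |

Since $f(b^*)-f(a^*)=40M+1$, it suffices to show that $f$ changes along every edge by at most its weight. Inside the copies this follows from the definition of $\psi$. For the other edges, we list the values at the endpoints.

- **E1.** For $a^*$, the difference equals the weight. For any other $a$, it is $0$ or $4M$.
- **E2.** If $a'=a^*$, the terminal has value $-4M-\rho-1$ and $f(v)\in[-20M-1,-11M]$. If $a=a^*$, the terminal has value $-16M+\rho$ and $f(v)\in[-5M,0]$. Otherwise, both values lie in $[-5M,0]$.
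- **E3, E4.** The difference is at most $5M$ on E3 and at most $16M$ on E4.
- **E5.** If $c(b)=c^*$, the terminal has value $10M+\rho$ and $f(b)\in\{2\rho,20M\}$. Otherwise $f(b)=-1$, and the terminal has value $0$ or $10M-\rho-1$.
- **E6.** If $c(b)=c^*$, the terminal has value $10M$ and $f(b)\in[0,20M]$. Otherwise $f(b)=-1$, and the terminal has value $0$ or $10M-1$.
- **E7.** Values in $Z$-copies lie in $[0,11M]$, and $f(b)\in[-1,20M]$.
- **E8.** If the hub has group tag $g^*$, its value is $-7M$, and values in $X$-copies lie in $[-17M,0]$. Otherwise the copy has value $0$, and the hub has value $0$ or $10M$.
- **E9.** If the hub has class tag $c^*$, both values lie in $[9M,11M]$. Otherwise the copy has value $0$, and the hub has value $0$ or $-2M$.
- **E10.** All values lie in $[-7M,11M]$.
- **C1.** If $a\ne a^*$, the terminal has value $0$, while $|f|\le10M$ on $y$-hubs and $|f|\le9M$ on $z$-hubs. If $a=a^*$, the terminal has value $-12M+\rho$, and $h$ does not have class tag $c^*$. Then $f(h)\in[-7M,0]$, and $f(h)=-2M$ if the edge is lowered.
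- **C2.** If $b\ne b^*$, then $f(b)\in[-1,M]$ and $f(h)\in[-7M,10M]$. On a lowered edge, $f(h)>0$ only if $c(b)=c^*$, in which case $f(b)\ge0$. If $b=b^*$, then $h$ does not have group tag $g^*$. Then $f(h)\in[0,10M]$, and $f(h)=10M$ if the edge is lowered.
- **C3.** If $a\ne a^*$, then $f(a)=0$ and $|f(b)|\le20M$. If $a=a^*$, then $c(b)\ne c^*$, so $f(b)=-1$. ∎

### 5.2 The Reduction

We use the following bound [AMS99, BJKS04]. Three players hold subsets of $[m]$, which are promised either to be pairwise disjoint or to have a common element. Deciding which is the case, with bounded error, requires writing $\Omega(m)$ bits on a shared blackboard.

Let $\mathcal D$ be the uniform distribution on triples of pairwise disjoint subsets of $[m]$, each of size $\lfloor m/4\rfloor$.

**Claim 5.3 (Disjointness).** *A public-coin protocol that accepts with probability greater than $1/2$ on $\mathcal D$, and with probability at most $1/3$ on every triple with a common element, uses $\Omega(m)$ bits.*

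*Proof of Claim 5.3.* Take an instance over $\lfloor m/4\rfloor$ elements. Each player pads its set to size $\lfloor m/4\rfloor$ with new elements reserved for it, and the players apply a public random permutation of $[m]$. A pairwise disjoint instance becomes a sample from $\mathcal D$, and a common element remains common. A constant number of repetitions now solves the instance. ∎

*Proof of Theorem 1.2.* Let $\mathcal A$ be the given algorithm, and set $q=T^2\lceil\log^3n\rceil$.

**Step: Hosting $\Gamma$ on $H$.** Call the vertices $a$, the vertices $b$, the hubs, and the terminals of the copies *special*. A vertex of a copy is hosted by the corresponding node of $H$, and every other vertex is hosted by $s$.

For each special vertex $x$, add a copy $H_x$ of $H$ with all weights zero, hosted in the same way. Identify $x$ with the vertex of $H_x$ that has the same host. Every edge $\{x,v\}$ of types E1–E10 has a special endpoint $x$. Reattach it from $x$ to the vertex of $H_x$ that has the same host as $v$. Among parallel edges, keep the lightest. These changes preserve the diameter.

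All ports are hosted by $s$. Take the $T$-expansion, and let $s$ host its $O(q^3T)$ new nodes as well. Now adjacent nodes have equal or adjacent hosts, and every host has $O(q^4)$ nodes. The total number of nodes is $N=O(nq^4)=\tilde O(nT^8)$. Let $G$ be this network scaled by $\lambda=2N+1$. Its weights are $O(NnW)$, and it is connected for all contents of the cells.

**Step: The test.** Run $\mathcal A$ on $G$, and *accept* if the output of $a_{1,1}$ is at most $20M\lambda+N$.

- Under the conditions of Lemma 5.1, the diameter of $G$ is at most this value. So the test accepts with probability at least $2/3$.
- Under the conditions of Lemma 5.2, half of the diameter is at least $20M\lambda+\lambda/2>20M\lambda+N$. So the test accepts with probability at most $1/3$.

Now draw $(J_1,J_2,J_3)$ from $\mathcal D$, with $m=|\Omega|=q^4$. If $d_H(s,t)\le\rho$, the test accepts with probability at least $2/3$.

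Suppose that $d_H(s,t)>\rho$. For this fixed $H$ and $\rho$, three players who hold the cells can run the observer of Lemma 3.1 with public coins, writing its answers on the blackboard. This takes $O(q^3T^2\log^2N)=o(q^4)$ bits. By Claim 5.3, the test accepts on $\mathcal D$ with probability at most $1/2$.

**Step: Round complexity.** Node $s$ draws the three sets. By Lemma 2.1, the network $H$ runs the test in $\tilde O(Tq^4)=\tilde O(T^9)$ rounds. With $O(\log n)$ independent repetitions, $s$ decides w.h.p. whether $d_H(s,t)\le\rho$, and it broadcasts the result. A binary search over $\rho$ then finds the distance. ∎

*Proof of Theorem 1.1.* Suppose that $T$ rounds suffice on all graphs with at most $n^2$ nodes. We may assume that $T\le n^{1/10}$, since otherwise we are done. Then $\tilde O(nT^8)\le n^2$, so Theorem 1.2 computes exact distances on $n$ nodes in $\tilde O(T^9)$ rounds. By Theorem 1.3, $T=2^{\Omega(\sqrt{\log n})}$. ∎

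## 6 A 2-Approximation Below $n^{1/3}$ in Hybrid

We use the following known tools.

**Claim 6.1 (Approximate Distances and Aggregation; [Sch23, Theorems 4 and 11, Lemma 7], see also [CHLS24]).** *The following hold in the Hybrid model, w.h.p.*

1. *Estimates $d\le\tilde d\le(1+\varepsilon)d$ of the distances from one source can be computed in $\tilde O(1/\varepsilon^2)$ rounds.*
2. *If each node is a source independently with probability $k/n$, then every node can learn such estimates for all sources in $\tilde O(\sqrt k/\varepsilon^2)$ rounds.*
3. *Given a subgraph, all of its connected components can compute a sum or a minimum over their nodes in $\tilde O(1)$ rounds.*

Given labels $\delta(u)$ that are nonnegative polynomially bounded integers or $\infty$, we will need the values $\min_u\{\delta(u)+d(u,v)\}$. We call their computation *propagating* $\delta$.

Propagation reduces to SSSP. Add a zero-weight copy of the graph, join each $u$ with a finite label to its copy by an edge of weight $\delta(u)$, and place the source in the copy. The new graph is scaled and then simulated using Lemma 2.1. If all labels are infinite, there is nothing to do.

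### 6.1 Exact Distances in Small Pieces

**Lemma 6.2 (Small Pieces).** *Suppose that exact SSSP takes $\tilde O(n^\sigma)$ rounds, w.h.p., and let $B=n^{\Omega(1)}$. Given a partition of the nodes into connected pieces, labels can be propagated exactly inside all pieces with at most $B$ nodes in $\tilde O(B^\sigma)$ rounds, w.h.p.*

*Proof of Lemma 6.2.* Each piece learns its size and its smallest identifier, by Claim 6.1. A piece with at most $B^\sigma$ nodes solves the problem by local flooding.

For the other pieces, sort the nodes by piece, as in the proof of Lemma 2.1. Node $i$ then knows which node has rank $i$, and informs it. The ranks in a piece are consecutive, so they define identifiers $1,2,\dots$ within the piece. A global message for the node of rank $i$ is relayed through node $i$.

Each piece is now a Hybrid network of its own, and all pieces run the SSSP algorithm in parallel. Their sizes are $n^{\Omega(1)}$, so the weights remain polynomial and the success probability remains high. ∎

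**Lemma 6.3 (Partitions).** *Let $L$ be a known value with $D\le3L$. There is a value $\eta=\Theta(L/\log^3n)$ for which one can compute $O(\log n)$ partitions into connected pieces, in $\tilde O(1)$ rounds, such that the following hold w.h.p.*

1. *Any two nodes of a piece are at distance at most $L/5$ in the input graph.*
2. *Any fixed path of length at most $\eta$ lies inside a piece of one of the partitions.*

*Proof of Lemma 6.3.* We use Bourgain's embedding [Bou85, LLR95]. For each $i\le\lceil\log n\rceil$, take $\Theta(\log n)$ random sets of density $2^{-i}$, and denote the nonempty ones by $A_1,\dots,A_J$. W.h.p., every pair $u,v$ has an index $j$ with $|d(u,A_j)-d(v,A_j)|\ge d(u,v)/(c\log n)$, for a constant $c$. Set $\eta=L/(35cJ\log n)$.

For each $j$, we approximately propagate the labels that are $0$ on $A_j$ and $\infty$ elsewhere. We scale by $\lceil2n/\varepsilon\rceil$ and use Claim 6.1 with $\varepsilon=\eta/(9L)$. Since $1\le D\le3L$, the additive error is at most $\varepsilon D+2\varepsilon\le\eta$. So each $v$ obtains $\varphi_j(v)\in[d(v,A_j),d(v,A_j)+\eta]$.

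To form one partition, cut each coordinate into intervals of length $6J\eta$, shifted by a uniformly random multiple of $\eta$. The pieces are the connected components formed by the edges whose endpoints lie in the same interval in every coordinate.

Two nodes of a piece are at distance at most $(6J+1)\eta\cdot c\log n\le L/5$. Along a path of length at most $\eta$, each $\varphi_j$ varies by at most $2\eta$, so coordinate $j$ cuts the path with probability at most $3/(6J)$. The path therefore lies in one piece with probability at least $1/2$, and $O(\log n)$ independent shifts suffice. ∎

### 6.2 The Algorithm

*Proof of Theorem 1.4.* Let $k=n^{2\sigma/(1+2\sigma)}$ and $B=\Theta((n/k)\log n)$.

**Step: Sampling.** Each node joins a set $S$ with probability $k/n$. W.h.p., $S$ is nonempty and meets the $B$ nearest nodes of every node. So for each $v$, at most $B$ nodes are at distance less than $d(v,S)$ from $v$.

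Compute $1.1$-approximate distances $\tilde d$ from all of $S$, and let $L$ be the largest estimate divided by $1.1$. Then $L\le D\le2.2L$. Call a node $v$ *far* if $\tilde d(x,v)\ge0.9L$ for all $x\in S$. A far node has $d(v,S)>0.81L$.

If $D>2L$, then both endpoints $a,b$ of a diameter are far. Indeed, every $x\in S$ has $d(x,a)\ge D-d(x,b)>2L-1.1L$, and symmetrically for $b$. So if no node is far, we output $L$.

**Step: A far source.** Otherwise, choose a far node $w$ and compute $1.1$-approximate distances from it. Let $L'\le D$ be the largest estimate divided by $1.1$. If $L'\ge1.1L$, then $L'\ge D/2$, and we output $L'$. From now on, every node is within distance $1.21L$ of $w$.

**Step: Exact distances to far nodes.** Fix a shortest path from $w$ to each far node $v$. Split it greedily into $O(L/\eta)=O(\log^3n)$ segments of length at most $\eta$, with consecutive segments joined by single edges. Compute the partitions of Lemma 6.3. W.h.p., every segment lies in a piece.

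Such a piece is small. Every node of the path is within $0.605L$ of $w$ or of $v$. Hence the whole piece is within $0.805L$ of one of these two far nodes, and so it has at most $B$ nodes.

Start with the label $0$ at $w$ and $\infty$ elsewhere, and run $O(\log^3n)$ phases. In each phase, apply Lemma 6.2 to every partition, and then relax every edge once. Finite labels are always lengths of walks from $w$. After $i$ phases, the labels are exact on the first $i$ segments of every fixed path. So at the end, each far node knows its exact distance from $w$.

**Step: Output.** Output the maximum of $L$ and of these exact distances. This value is at most $D$. If $D\le2L$, it is at least $D/2$. Otherwise $a$ and $b$ are far, and $\max\{d(w,a),d(w,b)\}\ge D/2$.

The round complexity is $\tilde O(\sqrt k+B^\sigma)=\tilde O(n^{\sigma/(1+2\sigma)})$. ∎

## 7 Discussion

In the Hybrid model, the complexity of a $2$-approximation of the weighted diameter lies between $2^{\Omega(\sqrt{\log n})}$ and $\tilde O(n^{1/5})$. Both ends are now tied to exact shortest paths. By Theorem 1.2, a polynomial lower bound for the $s$-$t$ distance would give one for the $2$-approximation. By Theorem 1.4, every improvement in the exponent of exact SSSP improves the upper bound.

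Our lower bound stops at $2^{\Omega(\sqrt{\log n})}$ because each doubling of the delay multiplies the size of a box by a power of $q$. It would be interesting to double the delay at a smaller cost. Our lower bound also uses weights, and we do not address unweighted graphs.

Finally, the reduction of Section 5 uses a communication lower bound to force an approximation algorithm to solve an exact problem. It may apply to other problems whose complexity jumps at a single approximation factor.
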